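\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\e}{\mathrm{e}}
\newcommand{\Ext}{\mathcal{E}}
\newcommand{\ta}{\tilde a}

\title{What Acknowledgement-Based Wireless\\ Scheduling Protocols Need to Know}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stable packet scheduling in the SINR model with fixed transmission powers. Links share a global clock, and their only feedback is whether their own transmissions succeed. Kesselheim's protocols for this setting are given the network size $m$, the injection rate $\lambda$, and the adversary's window size $w$. He asked whether this knowledge is needed. We answer the question for uniform powers and prove tight bounds for further power assignments.

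For uniform powers and adversarial injection with unknown $w$, the best competitive ratio is $\Theta(\log m)$ if $m$ is known. If none of the three parameters is known, a regularly growing ratio $O(\gamma(m))$ is achievable if and only if $\sum_j 1/\gamma(2^j)$ converges. For arbitrary fixed powers and unknown $w$, the best ratio is $\Theta(\sqrt m)$ if the links know the entire network. The protocols handle multi-hop traffic in any metric space with polynomial expected latency. The lower bounds use single-hop networks on a line that admit ratio $1$ once $w$ is known.

For powers proportional to $d^{\tau\alpha}$ with $0<\tau<1$, where $d$ is the link length and $\alpha$ the path-loss exponent, we show that protocols given $m$, $\lambda$, and $w$ have ratio $\Omega(\log m)$, even under stochastic injection. This matches the known upper bound. A bound of $\Omega(\log m/\log\log m)$ remains if the entire network is known but the rates of the other links are not.
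\end{abstract}

\section{Introduction}
Links in a wireless network have to share the medium with other links that they know little about. Often a sender learns only whether its own transmission got through. A central scheduler can serve all traffic that lies strictly within the capacity of the network \cite{TE92}. The basic question about distributed protocols is how much of this throughput they have to give up. A protocol is called \emph{$\gamma$-competitive} if it keeps expected latencies and queue lengths bounded whenever the traffic uses at most a $1/\gamma$ fraction of the capacity.

Kesselheim \cite{K12} studied this question in the model based on the signal-to-interference-plus-noise ratio (SINR), for stochastic injection and for a window adversary. By transforming static scheduling algorithms, he obtained acknowledgement-based protocols that are constant-competitive for linear powers. They are $O(\log^2 m)$-competitive for all monotone sublinear powers, which include uniform and square-root powers. These protocols rely on a global clock and on three parameters: the network size $m$, the injection rate $\lambda$, and the window size $w$. He proved that without the clock the ratio for uniform powers is $\Omega(m/\log m)$, and he left open whether the three parameters are necessary.

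One might expect them to be a mere convenience. In wired networks, simple queueing policies are stable at every rate below $1$ without knowing any of them \cite{AAFLLK01}. One might also hope that, with the clock in place, better protocols would remove the logarithmic factors altogether.

In this paper we show that both expectations fail, and we determine by how much. The reason is that wireless interference can act in one direction only. A link may destroy the transmissions of another link and never notice. It then has to choose its time slots without knowing who else needs them. If it does not know $w$, it also cannot tell a burst, which should be spread over time, from lasting traffic, which has to be served at full rate.

\subsection{Our Contribution}
Table~\ref{tab:results} lists the results. All of them concern acknowledgement-based protocols with fixed powers.

\begin{table}[ht]
\centering\small
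\begin{tabular}{lllll}
\hline
Powers & Links are given & Best ratio & Upper bound & Lower bound\\
\hline
uniform & $m$ & $\Theta(\log m)$ & Theorem~\ref{thm:uniform} & Theorem~\ref{thm:lbuniform}\\
uniform & no parameter & $O(\gamma)$ iff $\sum_j \frac{1}{\gamma(2^j)}<\infty$ & Theorem~\ref{thm:uniform} & Theorem~\ref{thm:lbuniform}\\
linear & $m$ & $\Theta(1)$ & Corollary~\ref{cor:linear} & trivial\\
arbitrary & network, $\lambda$ & $\Theta(\sqrt m)$ & Corollary~\ref{cor:arbitrary} & Theorem~\ref{thm:lbarbitrary}\\
$d^{\tau\alpha}$, $0<\tau<1$ & $m$, $\lambda$, $w$ & $\Theta(\log m)$ & \cite{K12,HHMW13} & Theorem~\ref{thm:lbtau}\\
\hline
\end{tabular}
\caption{Competitive ratios for adversarial injection with a global clock. The second row assumes that $\gamma$ grows regularly, as defined in Section~\ref{sec:uniform}. The last upper bound assumes that each signal exceeds the level required by noise alone by a constant factor.}
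\label{tab:results}
\end{table}

The first two rows answer Kesselheim's question for uniform powers. Without $w$, the ratio $O(\log m)$ is achievable as soon as one of $m$ and $\lambda$ is known. Nothing better is possible, even if the links know the whole network. Without any of the parameters, $O(\log m\,(\log\log m)^{1+\varepsilon})$ is achievable but $O(\log m\log\log m)$ is not. Both upper bounds improve on the ratio $O(\log^2 m)$ of \cite{K12}. In exchange, our protocols send test transmissions, and their latency is polynomial rather than polylogarithmic in $m$.

The protocols have two ingredients. The first is a multi-hop protocol that needs neither $w$ nor $\lambda$ and works for any partition of the links into classes of small interference degree. The second is a geometric fact. Under uniform powers, in any metric space, links that receive about the same total affectance form a class of constant degree. There are only $O(\log m)$ such classes, and each link can find its own from acknowledgements.

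For arbitrary fixed powers, not knowing $w$ costs a polynomial factor. We give single-hop networks on which the best ratio is $1$ with $w$ and $\Omega(\sqrt m)$ without it.

The last row shows that a logarithmic loss is unavoidable for square-root powers and their relatives, even with the clock and all three parameters. This holds already for stochastic injection, and for protocols with identifiers, shared randomness, and unlimited computation. If the links know the entire network but not each other's rates, we still obtain $\Omega(\log m/\log\log m)$ (Theorem~\ref{thm:lbknown}). So no information about the network that is installed at deployment time yields a constant ratio. We are not aware of earlier superconstant lower bounds on throughput for these powers that apply to all acknowledgement-based protocols with a global clock.

\subsection{Related Work}
The benchmark for dynamic scheduling is the centralized max-weight policy of Tassiulas and Ephremides \cite{TE92}. Distributed protocols can match its throughput when they get richer feedback, such as carrier sensing in a symmetric conflict graph \cite{JW10}. Simple maximal schedulers lose a factor given by the \emph{interference degree} \cite{CKLS08}. We use a weighted form of this parameter.

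In the SINR model, the closest work is \cite{K12}. At the same time, \'Asgeirsson, Halld\'orsson, and Mitra \cite{AHM12} obtained the ratio $O(\log^2 m)$ for stochastic single-hop traffic using carrier sensing. Halld\'orsson, Holzer, Mitra, and Wattenhofer \cite{HHMW13} proved that the powers $d^{\tau\alpha}$ with $0<\tau\le1$ have constant inductive independence, provided that no link is close to the noise limit. This improves the ratio of Kesselheim's protocol to $O(\log m)$ for these powers. It does not cover uniform powers.

For static instances with $n$ packets, the distributed algorithm of Kesselheim and V\"ocking \cite{KV10} is an $O(\log n)$-approximation, as shown by Halld\'orsson and Mitra \cite{HM11}. They also prove that $\Omega(\log n)$ slots are needed on an instance whose optimum is $2$. Such a loss could be purely additive, and so it says nothing about throughput. For linear powers it is indeed additive \cite{FKV11}. Halld\'orsson and Tonoyan \cite{HT15} prove multiplicative lower bounds for two particular families of algorithms. These are $\Omega(\log n)$ for first-fit and $\Omega(\log n/\log\log n)$ for algorithms in which all links follow one fixed sequence of probabilities. Corollary~\ref{cor:static} gives $\Omega(\log n)$ for all acknowledgement-based algorithms that are not told the positions of the links. Our way of placing a forest on the line follows the idea in \cite{HT15}. The forests themselves are adapted from the lower bound of Albers and Schraink \cite{AS17} for randomized online coloring, which builds on work of Bean \cite{B76}.

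Window adversaries are due to Borodin et al.\ \cite{BKRSW01}; see \cite{CGJK19} for adversarial injection in graph-based radio networks. Smoothing traffic by random delays is a standard technique \cite{LMR94,SV00,K12}, and so is the multiplicative adjustment of transmission probabilities \cite{HvL82}. We use delays on all time scales at once, so that the right scale need not be known.

\section{Formal Definition of the Model}
The network is a set $E$ of links in a metric space. Link $v$ has a sender $s_v$, a receiver $r_v$, a length $d_v=d(s_v,r_v)>0$, and a fixed power $p_v$. Time is slotted. If the links in $S$ transmit in a slot, then $v\in S$ succeeds if and only if
\[
\frac{p_v}{d_v^\alpha}\ \ge\ \beta\Bigl(\nu+\sum_{u\in S\setminus\{v\}}\frac{p_u}{d(s_u,r_v)^\alpha}\Bigr).
\]
Here $\alpha>0$, $\beta>1$, and $\nu\ge0$ are constants. A set is \emph{feasible} if all its links succeed together. Powers proportional to $d_v^{\tau\alpha}$ are called \emph{uniform} for $\tau=0$, \emph{square-root} for $\tau=1/2$, and \emph{linear} for $\tau=1$. Logarithms are to base $2$.

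We assume that $f_v=p_v/(\beta d_v^\alpha)-\nu$ is positive for all $v$. The \emph{affectance} of $u$ on $v$ is
\[
a(u,v)=\min\Bigl\{1,\ \frac{p_u}{f_v\,d(s_u,r_v)^\alpha}\Bigr\},
\]
and we write $a(S,v)=\sum_{u\in S}a(u,v)$. Note that $a(v,v)=1$. A link $v\in S$ succeeds if $a(S\setminus\{v\},v)<1$ and fails if $a(S\setminus\{v\},v)>1$. In particular, $a(F,v)\le2$ whenever $F$ is feasible and $v\in F$.

\subsection{Injection Models}
Every packet comes with a path of at most $D$ links, and $m=\max\{|E|,D\}$. Each step of a packet along its path is a \emph{hop}. Let $R(v)$ count the hops of some set of packets on link $v$. The \emph{load} of $R$ is the length of an optimal fractional schedule. That is, it is the minimum of $\sum_F x_F$ over weights $x_F\ge0$ on feasible sets with $\sum_{F\ni v}x_F\ge R(v)$ for all $v$.

We use the two injection models of \cite{K12}, with rates measured by load. A \emph{$(w,\lambda)$-bounded adversary} fixes the injections in advance so that the packets of any $w$ consecutive slots have load at most $\lambda w$. Under \emph{stochastic injection}, each of finitely many generators injects at most one packet per slot, independently across generators and slots, and with the same distribution in all slots. The expected hop vector of one slot has load at most $\lambda$. In this model we set $w=0$.

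\subsection{Protocols}
In an \emph{acknowledgement-based protocol}, every link decides in each slot whether to send a packet, to send an empty test transmission, or to stay silent. The decision may depend on its initial information, the global time, random bits, the packets it has been handed, and the outcomes of its own earlier transmissions. These outcomes are reported at no cost. A protocol is \emph{parameter-free} if the initial information of a link depends at most on its own position and power.

A protocol is \emph{stable} for an injection if the expected latency is bounded over all packets and the expected number of undelivered packets is bounded over time. The bounds may depend on the network and on the injection. A protocol is \emph{$\gamma$-competitive}, for $\gamma\ge1$, if it is stable whenever $\lambda\le1/\gamma$. If it is not given $w$, then one and the same protocol has to achieve this for all $w$. Our lower bounds need only one of the two stability conditions, and either will do.

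\section{Dynamic Scheduling Protocol for Unknown Window Size}
\label{sec:protocol}
In this section we assume that the links are divided into classes, and we build a protocol from this division. The \emph{degree} of a set $C\subseteq E$ is
\[
\kappa(C)=\max\{a(F,v)\mid v\in C,\ F\subseteq C\text{ feasible}\}.
\]
A \emph{class structure} is a partition of $E$ into classes $C_j$, each with a \emph{period} $\pi_j$ and a \emph{cap} $B_j$, both powers of two. Class $C_j$ owns one residue class of slots modulo $\pi_j$, and no slot has two owners. The structure is \emph{$\gamma$-admissible} if every non-empty class satisfies
\[
4000\,\pi_j\,\kappa(C_j)\le\gamma\qquad\text{and}\qquad B_j\ge100\,a(C_j,v)\quad\text{for all }v\in C_j .
\]
Later the links will learn their classes. We therefore allow the structure to change between \emph{epochs}, which are the intervals $(2^e,2^{e+1}]$ of slots.

Each link keeps a queue and a counter $c_v$. The counter is set to $1$ at the start and whenever the class or cap of the link changes. The link serves its queue by Algorithm~\ref{alg:link}.

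\begin{algorithm}[ht]
\caption{Link $v\in C_j$ in a slot owned by $C_j$}
\label{alg:link}
\If{the queue of $v$ is not empty}{
with probability $1/c_v$, transmit the first packet of the queue\;
after a success, set $c_v:=\max\{1,c_v/2\}$\;
after a failure, set $c_v:=\min\{B_j,2c_v\}$\;
}
\end{algorithm}

Packets do not enter the queues immediately. Let $M_i=2^{3^i}$ for $i\ge0$, so that $M_{i+1}=M_i^3$. A packet injected at time $t$ draws, for each $i$, an independent uniform integer $\delta_i\in(M_i^2,2M_i^2]$. These values are only generated when they are needed. The \emph{appointment of level $i$} for its $h$th hop is the slot
\[
t_{i,h}=t+\delta_i+hM_i ,
\]
which is increasing in $i$. Hop $h$ is \emph{released} into the queue of its link at its first appointment after the completion of hop $h-1$. The first hop is released at $t_{0,1}$. So a packet that misses an appointment falls back to a slower timetable.

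\begin{theorem}
\label{thm:protocol}
Let the class structures of the epochs be fixed in advance. Suppose that in all epochs of length at least $t^*$ the structure is $\gamma$-admissible and its non-empty classes have caps at most $B$. In earlier epochs, the links may transmit arbitrarily. Then the protocol is stable in both injection models for all $\lambda\le1/\gamma$ and all $w$. The expected latency is polynomial in $m+w+\gamma+B+t^*$.
\end{theorem}

We treat both injection models together. Put $b=w+D$. In both models, the packets come from independent sources that inject at most one packet each. The expected hop vector injected in any $n$ consecutive slots has load at most $\lambda n+b$. Both facts remain true if we condition on the injection of one particular packet. Let $Q=m+b+\gamma+B+t^*$, and note that $Q\ge4000$.

\subsection{Busy Periods}
Let $n\le T$ be a power of two. We call the pair $(T,n)$ \emph{congested} if some queue is non-empty in all slots of $(T-n,T]$. Here a hop counts as queued from the slot of its release up to and including the slot of its completion. Appointments can only be missed because of congestion.

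\begin{observation}
\label{obs:late}
If a packet has not completed hop $h$ before slot $t_{i,h+1}$, then $(t_{i,h'+1},M_i)$ is congested for some $1\le h'\le h$.
\end{observation}

\begin{proof}
Let $h'$ be the first hop that is not completed before $t_{i,h'+1}$. It is released no later than $t_{i,h'}$, and it is still queued $M_i$ slots after that time.
\end{proof}

The main step is the following bound.

\begin{lemma}
\label{lem:congested}
If $n\ge Q^9$, then $(T,n)$ is congested with probability at most $n^{-20}$.
\end{lemma}

\begin{proof}
The interval $(T-n,T]$ either meets at most two epochs or contains an epoch of length at least $T/4$. So we can fix a subinterval $I$ of length $n/4$ inside a single epoch. The structure of this epoch is admissible because $n/4\ge t^*$.

Fix a link $v$ and let $C_j$ be its class in this epoch. The class owns $N=n/(4\pi_j)\ge n/Q$ slots of $I$. Give link $u$, and every hop on $u$, the \emph{weight} $y(u)=a(u,v)$ if $u\in C_j$ and $y(u)=0$ otherwise. Let $S_u$ be the number of hops that $u$ completes during $I$. We first show that $v$ can only stay busy if much weight is served.

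\begin{claim}
\label{cl:backoff}
The probability that the queue of $v$ is non-empty throughout $I$ and $\sum_u y(u)S_u<N/10$ is at most $2\exp(-N/(800B^2))$.
\end{claim}

\begin{proof}
We consider only the $N$ slots of $I$ owned by $C_j$. Call such a slot \emph{blocked} if the other transmitting links have total affectance at least $1$ on $v$. Let $N_b$ be the number of blocked slots. It is at most the total weight of all transmissions by links other than $v$.

A failure of $u$ with $c_u<B_j$ raises $\log c_u$ by one, and a success lowers it by at most one. Hence $u$ has at most $S_u+\log B$ such failures. Let $Y$ be the total weight of the transmissions made with $c_u=B_j$. Then
\begin{equation}
\label{eq:blocked}
N_b\le 2\sum_{u\ne v}y(u)S_u+m\log B+Y .
\end{equation}
The variable $Y$ is dominated by a sum of independent variables in $[0,1]$ with total mean $N\,a(C_j,v)/B_j\le N/100$. By a Chernoff bound, $Y>N/50$ has probability at most $\exp(-N/300)$.

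Next, consider the expected change of $c_v$ in a slot, given the past and the decisions of all other links in that slot. Suppose the queue of $v$ is non-empty. In a blocked slot the expected change is at most $1$. In an unblocked slot with $c_v>1$ it equals $-1/2$. In an unblocked slot with $c_v=1$ it is $0$ and $v$ succeeds, so there are at most $S_v$ such slots.

Let $Z$ be the total change of $c_v$ minus the sum of the conditional expectations. This is a martingale with increments bounded by $B$. By Azuma's inequality, $Z>N/20$ has probability at most $\exp(-N/(800B^2))$. The total change of $c_v$ is at least $-B$. So if the queue is never empty, then
\[
-B\le Z+N_b-\tfrac12(N-N_b-S_v).
\]
Together with \eqref{eq:blocked} and $y(v)=1$, this gives
\[
N\le 6\sum_u y(u)S_u+3Y+2Z+3m\log B+2B .
\]
We have $3m\log B+2B\le N/10$. If $Y\le N/50$ and $Z\le N/20$, it follows that $\sum_u y(u)S_u\ge N/10$.
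\end{proof}

Let $\ell$ satisfy $M_\ell\le n<M_{\ell+1}$. Then $M_{\ell-1}>n^{1/9}\ge Q$. Let $J=(T-3n,T]$, and let $X$ be the total weight of the hops that have an appointment of level at most $\ell+1$ in $J$. We count a hop whether or not it uses this appointment. Thus $X$ depends only on the injections and on the values $\delta_i$.

\begin{claim}
\label{cl:appointments}
The probability that $X>N/20$ is at most $\exp(-N/(120m))$.
\end{claim}

\begin{proof}
Write $\kappa=\kappa(C_j)$. Every feasible set has weight at most $\kappa$, so the weight of a hop vector is at most $\kappa$ times its load.

An appointment of level below $\ell$ is at most $3M_{\ell-1}^2\le n$ slots after the injection. The packets with such an appointment in $J$ are therefore injected within $4n$ slots. They contribute at most $\kappa(4\lambda n+b)$ in expectation.

For $i\in\{\ell,\ell+1\}$, the packets that can have an appointment of level $i$ in $J$ are injected within $3n+2M_i^2$ slots. Each of their hops has one with probability at most $\min\{1,3n/M_i^2\}$. So each of these two levels contributes at most $\kappa(9\lambda n+b)$ in expectation.

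By admissibility, $\kappa\lambda n\le N/1000$. Hence the expectation of $X$ is at most $0.022N+3\kappa b\le N/40$. The sources contribute independently and at most $D\le m$ each. A Chernoff bound proves the claim.
\end{proof}

Call $(T,n)$ \emph{unlucky} if the event of one of the two claims occurs for some link $v$. This has probability at most $3m\exp(-n/Q^4)\le\e^{-\sqrt n}$.

Suppose that $(T,n)$ is congested but not unlucky. We show that there is a congested pair $(T',n')$ with
\begin{equation}
\label{eq:step}
n'\ge2n\qquad\text{and}\qquad T-(n')^7\le T'\le T .
\end{equation}
Let $v$ be a link whose queue is non-empty throughout. The hops completed in $I$ have weight at least $N/10>X$. So one of them is not counted in $X$. There are two possibilities for this hop.
\begin{itemize}
\item It was released no later than $T-3n$. Then $(T-n,2n)$ is congested.
\item It was released in $J$ at some level $i+1\ge\ell+2$. Then its packet missed an appointment of level $i$. By Observation~\ref{obs:late}, $(T',M_i)$ is congested for some $T'$ between the injection and $T$. We have $M_i\ge2n$, and the injection is at most $3n+3M_{i+1}^2\le M_i^7$ slots before $T$.
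\end{itemize}

We repeat step \eqref{eq:step} as long as possible. The lengths at least double and cannot exceed $T$. So we end at an unlucky pair $(T'',n'')$ with $n''\ge n$ and $T-2(n'')^7\le T''\le T$. A union bound over these pairs shows that $(T,n)$ is congested with probability at most
\[
\sum_{i\ge0}3\,(2^in)^7\,\e^{-\sqrt{2^in}}\le n^{-20}.\qedhere
\]
\end{proof}

\subsection{Packet Latency and Queue Lengths}
\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
Condition on the injection of a packet at time $t$, and let $L$ be its latency. Let $M_i\ge Q^9$. Then $t_{i,D+1}\le t+3M_i^2$. If $L\ge3M_i^2$, Observation~\ref{obs:late} applied to the last hop yields a congested pair $(T,M_i)$ with $t<T\le t+3M_i^2$. By Lemma~\ref{lem:congested}, this has probability at most $3M_i^{-18}$.

For $x\ge3Q^{54}$, choose $i$ with $3M_i^2\le x<3M_i^6$. Then $M_i\ge Q^9$, so $L\ge x$ has probability at most $81x^{-3}$. Hence the expected latency is $O(Q^{54})$. In expectation, at most $m(\lambda+b)$ packets are injected per slot. Summing the tail bound over all earlier slots bounds the expected number of undelivered packets by a polynomial in $Q$, at any time.
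\end{proof}

\section{Application to Uniform Powers}
\label{sec:uniform}
We call a sequence $1\le g_1\le g_2\le\dots$ \emph{regular} if $g_{j+1}\le\frac32g_j$ for all $j$. It defines the regularly growing ratio $\gamma_g(m)=g_{\lceil\log(m+1)\rceil}$.

\begin{theorem}
\label{thm:uniform}
Consider uniform powers in an arbitrary metric space. There are acknowledgement-based protocols with a global clock that have the following guarantees in both injection models.
\begin{enumerate}
\item[(a)] A protocol that is given only $m$ is $O(\log m)$-competitive.
\item[(b)] For every regular sequence with $\sum_j1/g_j<\infty$, a parameter-free protocol is $O(\gamma_g(m))$-competitive.
\end{enumerate}
The expected latency is polynomial in $m+w$.
\end{theorem}

\subsection{Classes of Constant Degree}
Let $A(v)=a(E,v)\in[1,m]$ be the total affectance on $v$. The next lemma shows that links whose values $A(v)$ agree up to a constant factor form a class of constant degree. The intuition is as follows. If many compatible links affect $v$, and each of them is heavily affected itself, then $v$ is affected even more heavily.

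\begin{lemma}
\label{lem:degree}
For uniform powers there is a constant $c_\alpha$ such that every non-empty feasible set $F$ and every link $v$ satisfy
\[
a(F,v)\le c_\alpha\Bigl(1+\frac{A(v)}{\min_{u\in F}A(u)}\Bigr).
\]
\end{lemma}

The lemma is a discrete relative of the domination principle of potential theory. Its proof borrows two ideas. One is to invert the metric around a point and apply a Ptolemy-type inequality, as is done for quasi-metric kernels \cite{FNV14}. The other is to pass to the half of a feasible set that causes little interference \cite{HM11}.

\begin{proof}
Let $p$ be the common power and $R_u=(p/f_u)^{1/\alpha}\ge d_u$. Write $|zu|=d(s_z,s_u)$ and
\[
\ta(z,u)=\Bigl(\frac{R_u}{\max\{R_u,|zu|\}}\Bigr)^\alpha .
\]
Replacing $|zu|$ by $d(s_z,r_u)$ gives $a(z,u)$, and it changes the maximum by a factor of at most $2$. So it suffices to prove the lemma for $\ta$, where we know that $\ta(F,u)\le c:=2^{\alpha+1}$ for $u\in F$.

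Let $\rho(z)=\max\{R_v,|zv|\}$. Then $\ta(z,v)=(R_v/\rho(z))^\alpha$, and any two links satisfy
\[
|\rho(z)-\rho(u)|\le|zu|\le\rho(z)+\rho(u).
\]

Let $F_0=\{u\in F\mid R_u\ge\rho(u)\}$. If $F_0$ is not empty, let $u^*$ minimize $\rho$ on it. Then $R_{u^*}\ge R_v$ and $|uu^*|\le2\rho(u)$ for $u\in F_0$. Hence $\ta(u,v)\le2^\alpha\ta(u,u^*)$, and so $\ta(F_0,v)\le2^\alpha c$.

It remains to treat $F_1=F\setminus F_0$, which we may assume to be non-empty. For $z\in E$ and $u\in F_1$, define
\[
h(z,u)=\frac{\ta(z,u)\,\ta(u,v)}{\ta(z,v)}=\Bigl(\frac{\rho(z)\,R_u}{\rho(u)\max\{R_u,|zu|\}}\Bigr)^\alpha .
\]
We have
\[
\sum_{z\in F_1}\ta(z,v)\sum_{u\in F_1}h(z,u)=\sum_{u\in F_1}\ta(F_1,u)\,\ta(u,v)\le c\,\ta(F_1,v).
\]
By Markov's inequality, the set $F_2=\{z\in F_1\mid\sum_{u\in F_1}h(z,u)\le2c\}$ satisfies $\ta(F_2,v)\ge\frac12\ta(F_1,v)$.

\begin{claim}
Every $z\in E$ satisfies $\sum_{u\in F_2}h(z,u)\le2c\cdot8^\alpha$.
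\end{claim}

\begin{proof}
Let $x\in F_2$ minimize $|zx|/\rho(x)$, and let $u\in F_2$. Then $\rho(u)|zx|\le\rho(x)|zu|$. We first show
\begin{equation}
\label{eq:ptolemy}
\rho(z)|xu|\le4\rho(x)|zu| .
\end{equation}
If $|zx|\le|zu|$, we use $\rho(z)\le\rho(x)+|zx|$ to bound the left side by $2\rho(x)|zu|+|zx|(\rho(x)+\rho(u))$. Otherwise we use $\rho(z)\le\rho(u)+|zu|$ to bound it by $2\rho(u)|zx|+|zu|(\rho(x)+\rho(u))$. In both cases \eqref{eq:ptolemy} follows.

Next we show
\begin{equation}
\label{eq:radius}
\rho(z)R_u\le8\rho(x)\max\{R_u,|zu|\}.
\end{equation}
If $|xu|\ge R_u/2$, this follows from \eqref{eq:ptolemy}. Otherwise $\rho(x)\ge\rho(u)/2$, because $R_u<\rho(u)$. Then
\[
\rho(z)R_u\le(\rho(u)+|zu|)R_u\le\rho(u)(R_u+|zu|)\le4\rho(x)\max\{R_u,|zu|\}.
\]
Inequalities \eqref{eq:ptolemy} and \eqref{eq:radius} give $h(z,u)\le8^\alpha h(x,u)$. Summing over $u$ and using $x\in F_2$ proves the claim.
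\end{proof}

Using the claim, we obtain
\[
\ta(F_2,v)\min_{u\in F}\ta(E,u)\le\sum_{u\in F_2}\ta(E,u)\,\ta(u,v)=\sum_{z\in E}\ta(z,v)\sum_{u\in F_2}h(z,u)\le2c\cdot8^\alpha\,\ta(E,v).
\]
Since $\ta(F,v)\le2^\alpha c+2\ta(F_2,v)$, the lemma follows.
\end{proof}

\subsection{Learning the Classes}
\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The odd slots are reserved for tests. In the epoch of length $2^e$, they are given the types $1,\dots,e$ cyclically. In a slot of type $j$, every link sends a test transmission with probability $2^{-j}$. For the next epoch, a link joins class $C_j$ for the smallest type $j$ in which it had more successes than failures. If there is no such type, it joins $C_1$.

Consider a test of type $j$ by link $v$. The affectance from the other links has mean $\mu=(A(v)-1)2^{-j}$ and variance at most $\mu$. If $2^j\ge4A(v)$, the test fails with probability at most $1/4$ by Markov's inequality. If $2^j\le A(v)/7$, then $\mu\ge6$, and the test succeeds with probability at most $\mu/(\mu-1)^2\le1/4$ by Chebyshev's inequality.

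Call an epoch \emph{correct} if all $j$ and all $v\in C_j$ satisfy
\[
A(v)/7<2^j<8A(v).
\]
For this it suffices that, in the previous epoch, each link $v$ saw the expected majority for the type $\lceil\log(4A(v))\rceil$ and for all types with $2^j\le A(v)/7$. These types have $2^j<8m$. In a slot of such a type, successes and failures of $v$ therefore differ by at least $1/(16m)$ in expectation. By Hoeffding's inequality, for $2^e\ge8m$ the epoch of length $2^{e+1}$ is incorrect with probability at most
\[
m\,e\cdot\exp\Bigl(-\frac{\lfloor2^{e-1}/e\rfloor}{512m^2}\Bigr).
\]
Let $t^*$ be minimal such that all epochs of length at least $t^*$ are correct. By this bound, every fixed moment of $t^*$ is polynomial in $m$.

In a correct epoch, only classes with $j<\log(8m)$ are non-empty. By Lemma~\ref{lem:degree}, each of them has degree at most $57c_\alpha$. The caps $B_j=2^{j+10}$ satisfy $B_j\ge100A(v)$ for $v\in C_j$, and they are $O(m)$. It remains to share the even slots among the classes.

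For (a), all periods equal the smallest power of two that is at least $2\log(8m)$. Class $C_j$ with $j<\log(8m)$ gets the residue $2j$. Links in other classes send no packets. Correct epochs are then $O(\log m)$-admissible.

For (b), let $\pi_j$ be the smallest power of two that is at least $2g_j\sum_i1/g_i$. Then $\sum_j1/\pi_j\le1/2$. We assign the residues in the order of $j$. When $C_j$ is treated, the unassigned even slots form a non-empty union of residue classes modulo $\pi_j$, so one is available. This assignment does not depend on $m$. By regularity, correct epochs are $O(\gamma_g(m))$-admissible, and $\gamma_g(m)$ is bounded by a polynomial in $m$.

The tests are independent of everything else. So we can condition on their outcomes, apply Theorem~\ref{thm:protocol}, and take the expectation over $t^*$.
\end{proof}

In part (a), any upper bound $m'\ge m$ can be used and gives the ratio $O(\log m')$. A protocol that is given $\lambda$ instead of $m$ can take the largest $m'$ for which this ratio is at most $1/\lambda$. It is $O(\log m)$-competitive as well.

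\section{Further Applications}
For linear powers, a single class is enough. That its degree is constant is known from \cite{FKV11}; we include the short argument.

\begin{corollary}
\label{cor:linear}
For linear powers there is a constant-competitive acknowledgement-based protocol that is given only $m$. It needs common slot boundaries but no global clock.
\end{corollary}

\begin{proof}
All links have the same value $f_v=f$. So $a(u,v)=(R_u/\max\{R_u,d(s_u,r_v)\})^\alpha$ with $R_u=(p_u/f)^{1/\alpha}\ge d_u$. Given $v$ and a feasible set $F$, let $x\in F$ have the receiver closest to $r_v$. For $u\in F$ we have
\[
d(s_u,r_x)\le d(s_u,r_v)+d(r_v,r_u)\le2d(s_u,r_v)+d_u .
\]
Hence $a(u,v)\le3^\alpha a(u,x)$, and $\kappa(E)\le2\cdot3^\alpha$. We apply Theorem~\ref{thm:protocol} to one class with period $1$ and a cap between $100m$ and $200m$. The appointments of a packet can be computed from its age.
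\end{proof}

\begin{corollary}
\label{cor:arbitrary}
For arbitrary fixed powers there is an $O(\sqrt m)$-competitive acknowledgement-based protocol with a global clock that is given the network but neither $w$ nor $\lambda$.
\end{corollary}

\begin{proof}
Remove feasible sets of size at least $\sqrt m$ as long as there are any. This produces at most $\sqrt m$ classes of degree at most $2$. They share the even slots, with period $O(\sqrt m)$. The remaining links form a class of degree less than $\sqrt m$, which gets the odd slots. We apply Theorem~\ref{thm:protocol} with caps between $100m$ and $200m$.
\end{proof}

\section{Lower Bounds for Unknown Window Size}
\label{sec:window}
From now on, all networks lie on the real line and all packets have a single hop, so $m=|E|$. Protocols may use shared random bits in addition to private ones.

Let $\iota(u,v)=(p_u/p_v)\,(d_v/d(s_u,r_v))^\alpha$ be the interference of $u$ relative to the signal of $v$. In our networks, each ordered pair of distinct links is of one of two kinds. Either $\iota(u,v)>1/\beta$, and we say that $u$ \emph{jams} $v$, or $\iota(u,v)\le1/(2\beta m)$, and we call the pair \emph{negligible}. Moreover, every signal has strength at least $2\beta\nu$. For $\tau<1$ this is achieved by shrinking the network, and for arbitrary powers by scaling them. Neither operation changes $\iota$. Consequently, a transmission succeeds if and only if no link that jams it transmits.

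A set of links is \emph{closed} if it contains every link that jams one of its members. Induction over time gives the following.

\begin{observation}
\label{obs:closed}
Fix all random bits. The behavior of the links in a closed set $Z$ up to time $t$ is determined by their initial information, the jamming relation on $Z$, and the injections into $Z$ up to time $t$.
\end{observation}

In this section, jamming will be a strict partial order. Such networks are easy if $w$ is known.

\begin{observation}
\label{obs:easy}
If jamming is a strict partial order and $w$ is known, then there is a protocol with latency at most $2w$ against every single-hop $(w,1)$-bounded adversary.
\end{observation}

\begin{proof}
Cut time into frames of length $w$. From the start of a frame, every link transmits until its packets from the previous frame are delivered. A link succeeds in every slot once all links that jam it have finished. By induction, the time it needs is at most the largest number of packets on a chain ending in it. A feasible set contains at most one link of a chain, so this number is at most $w$.
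\end{proof}

A protocol that does not know $w$ may treat any finite stretch of traffic as a burst and postpone it. The next lemma shows that, after a suitable history, it has to stop postponing. A \emph{pattern} is a deterministic injection sequence, and a \emph{block} is a pattern of finite length. For a pattern $P$, a time $t$, and a block $H$, let $\Ext(P,t,H)$ be the set of patterns obtained by adding copies of $H$ to $P$ in disjoint intervals after time $t$. There may be finitely or infinitely many copies.

\begin{lemma}
\label{lem:force}
Let $H$ have length $\ell$ and inject $\eta\ell>0$ packets at link $v$. Suppose that a protocol is stable for every pattern in $\Ext(P,t,H)$. Then there are $n\ge1$, $t'\ge t$, and $P'\in\Ext(P,t,H)$, with all added copies ending by time $t'$, such that the following holds. In every pattern of $\Ext(P',t',H)$, during any $n$ back-to-back copies added after $t'$, link $v$ has at least $\eta n\ell/2$ successes in expectation.
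\end{lemma}

\begin{proof}
Suppose not. Let $(P_0,t_0)=(P,t)$. For $n=1,2,\dots$, there is a pattern in $\Ext(P_{n-1},t_{n-1},H)$ with a run of $n$ back-to-back copies during which $v$ has fewer than $\eta n\ell/2$ expected successes. Let $t_n$ be the end of this run, and obtain $P_n$ by dropping all later copies.

The patterns $P_n$ converge to a pattern in $\Ext(P,t,H)$ that agrees with $P_n$ up to time $t_n$. In this pattern, the expected number of packets of the $n$th run that are still waiting at $v$ at time $t_n$ exceeds $\eta n\ell/2$. So the expected queue lengths are unbounded. The expected latencies are unbounded too, since otherwise Markov's inequality would bound this number by $O(\log n)$.
\end{proof}

We will use the following fact without further mention. If a pattern has load at most $\mu n+O(1)$ in any $n$ consecutive slots and $\mu<\lambda$, then it is $(w,\lambda)$-bounded for some $w$.

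\subsection{Uniform Powers}
\begin{theorem}
\label{thm:lbuniform}
Consider uniform powers on the line, adversarial injection, and acknowledgement-based protocols with a global clock that are not given $w$.
\begin{enumerate}
\item[(a)] For $m=2^k-1$ there is a network on which every $\gamma$-competitive protocol has $\gamma\ge k/12$, even if it is given the network and $\lambda$.
\item[(b)] If $g$ is regular and a parameter-free protocol is $\gamma_g(m)$-competitive on all networks, then $\sum_j1/g_j\le12$.
\end{enumerate}
\end{theorem}

\begin{proof}
The links are the nodes of a complete binary tree. Leaves have height $1$ and the root has height $k$. A link $v$ of height $j$ has length $d_j=G^j$ for a large $G\ge8$. Its sender is at $r_v+d_j$, and the receivers of its children are at $r_v\pm d_j/4$.

By induction, all endpoints of proper descendants of $v$ lie within distance $d_j/2$ of $r_v$. So these links jam $v$. For any other link $u\ne v$, the lowest common ancestor of $u$ and $v$ has some height $i>j$, and $|s_u-r_v|\ge d_i/4$. Thus $\iota(u,v)\le(4/G)^\alpha$, which is negligible for large $G$. In particular, the subtree $Z_v$ of $v$ is closed.

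For (a), set $g_j=\gamma$ for all $j$. In both parts, the protocol is then stable against every $(w,1/g_j)$-bounded adversary that injects only into a subtree $Z_v$ of height $j$. For (b), the reason is that the links of $Z_v$ behave as in the network $Z_v$ alone, which has size $2^j-1$.

Let $\eta_j=1/\lceil5g_j\rceil$, and define
\[
\mu_j=\eta_j+\tfrac12\mu_{j-1},\qquad\theta_j=\tfrac12\eta_j+\theta_{j-1},\qquad\mu_0=\theta_0=0 .
\]
Regularity and induction give $\mu_j\le4/(5g_j)$. We construct traffic whose load per slot is $\mu_j$ but which makes the protocol occupy a $\theta_j$ fraction of the slots.

\begin{claim}
For each $v$ of height $j$ there are a pattern $P_v$ with finitely many packets, a time $t_v$, and a block $H_v$ of some length $\ell_v$ with the following properties. Both $P_v$ and $H_v$ inject only into $Z_v$. The load of $H_v$ is at most $\mu_j\ell_v$. In every pattern of $\Ext(P_v,t_v,H_v)$, each added copy contains in expectation at least $\theta_j\ell_v$ slots in which some link of $Z_v$ succeeds.
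\end{claim}

\begin{proof}
Let $x$ and $y$ be the children of $v$. If $v$ is a leaf, we use empty subtrees with empty patterns and empty blocks of length $1$. Let $L$ be a common multiple of $\ell_x$, $\ell_y$, and $1/\eta_j$. We define a block $H$ of length $2L$. Its first half is filled with copies of $H_x$ and its second half with copies of $H_y$. In addition, $v$ receives one packet every $1/\eta_j$ slots.

The subtrees $Z_x$ and $Z_y$ can be served in parallel. So the load of $H$ is at most $\mu_{j-1}L+2\eta_jL=2\mu_jL$. As $\mu_j<1/g_j$, the protocol is stable for every pattern in $\Ext(P_x+P_y,\max\{t_x,t_y\},H)$. Lemma~\ref{lem:force} provides $n$, $t_v$, and $P_v$. Let $H_v$ consist of $n$ copies of $H$.

Consider a pattern in $\Ext(P_v,t_v,H_v)$. Its restriction to $Z_x$ lies in $\Ext(P_x,t_x,H_x)$, and likewise for $y$. By Observation~\ref{obs:closed} and induction, each half of each copy of $H$ contains in expectation at least $\theta_{j-1}L$ slots with a success in $Z_x\cup Z_y$. Link $v$ cannot succeed in these slots. Its own successes therefore add at least $\eta_j\ell_v/2$ further slots per copy of $H_v$, in expectation.
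\end{proof}

For the root, the claim implies $1\ge\theta_k\ge\sum_{j\le k}1/(12g_j)$. This proves (a). Letting $k$ grow proves (b).
\end{proof}

\subsection{Arbitrary Powers}
\begin{theorem}
\label{thm:lbarbitrary}
For $m=k^2$ there is a network on the line, with fixed powers, that has the following properties under single-hop adversarial injection. With a global clock and $w$, there is a $1$-competitive acknowledgement-based protocol. Without $w$, every $\gamma$-competitive acknowledgement-based protocol has $\gamma\ge\sqrt m/6$, even if it has a global clock and is given the network and $\lambda$.
\end{theorem}

\begin{proof}
Put the receivers at $1,\dots,m$. Each sender lies at distance $d=\frac12(2\beta m)^{-1/\alpha}$ to the right of its receiver. Divide the links into $k$ layers of $k$ links, and give layer $j$ a power proportional to $G^{-j}$. For $u\ne v$, we have $\frac12\le|s_u-r_v|\le m$. So for large $G$, a link jams all links in higher layers, and all other pairs are negligible. Observation~\ref{obs:easy} gives the first statement.

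Now consider a $\gamma$-competitive protocol that is not given $w$, and let $\eta=1/\lceil2\gamma\rceil\ge1/(3\gamma)$. We define a pattern layer by layer, with two properties. First, each link receives at most $\eta n/k+O(1)$ packets in any $n$ consecutive slots. Second, for each layer, the expected number of slots up to time $T$ with a success in this layer is at least $\eta T/2-O(1)$.

Let $P$ be the pattern on the layers below $j$. For a link $v$ in layer $j$, let $H_v$ be a block of length $1/\eta$ with one packet at $v$. Each layer is feasible. Hence every pattern in $\Ext(P,0,H_v)$ has load at most $(1+\frac{j-1}k)\eta n+O(1)$ in any $n$ consecutive slots. Since $(1+\frac{j-1}k)\eta<1/\gamma$, the protocol is stable for it. Lemma~\ref{lem:force} provides a number $n_v$, a time $t_v$, and finitely many initial packets for $v$.

We add these initial packets for all $v$ in layer $j$. After time $\max_vt_v$, we cut time into phases of length $n^*/\eta$, where $n^*$ is a common multiple of the numbers $n_v$. The phases are assigned to the $k$ links in turn, and a phase of $v$ is filled with copies of $H_v$. This gives the first property.

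The lower layers together with $v$ form a closed set. So $v$ behaves as in Lemma~\ref{lem:force}, and in expectation it succeeds in at least an $\eta/2$ fraction of each of its phases. This gives the second property. Injections into higher layers do not affect it.

Links from different layers never succeed in the same slot. Therefore $k\eta/2\le1$, and $\gamma\ge k/6$.
\end{proof}

\section{Lower Bounds for Known Parameters}
\label{sec:known}
In this section the powers are proportional to $d_v^{\tau\alpha}$ for a fixed $\tau\in(0,1)$. We use lengths $d_1<d_2<\dots$ and write $\rho_{ij}=d_i^\tau d_j^{1-\tau}$. If $u$ has length $d_i$ and $v$ has length $d_j$, then
\[
\iota(u,v)=\bigl(\rho_{ij}/|s_u-r_v|\bigr)^\alpha .
\]
The lower bounds are proved for stochastic injection, in which each link with traffic receives a packet with probability $\eta$ per slot. The same proofs apply to an adversary that instead injects one packet every $w=\lceil2\gamma\rceil$ slots, with $w$ known to the protocol. Only the constant changes, from $1/4$ to $1/6$.

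\subsection{Unknown Positions}
\begin{theorem}
\label{thm:lbtau}
Let $0<\tau<1$ and $m=2^k-1$. Consider an acknowledgement-based protocol with a global clock in which every link is given $m$, $\lambda$, a unique identifier, and the lengths, powers, and injection rates of all links, but no positions. If it is $\gamma$-competitive for stochastic injection on all networks of $m$ links on the line, then $\gamma\ge k/4$.
\end{theorem}

\begin{proof}
The links are again the nodes of a complete binary tree of height $k$. Each link $u$ has a number $\mathrm{id}(u)\in\{1,\dots,m\}$, and a link of height $j$ has length $d_j=G^j$. For every $\sigma\in\{0,1\}^k$ we define a network on these links. The \emph{target} of $u$ is its lowest proper ancestor $v$ such that $u$ lies in the left subtree of $v$ and $\sigma_j=1$ for the height $j$ of $v$. If there is no such ancestor, the target is a virtual link of height $k+1$ with receiver at $0$.

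\begin{claim}
The links can be placed on the line so that each link jams its target and all other pairs are negligible.
\end{claim}

\begin{proof}
Let $K\ge10m$. Choose $G$ so large that $\rho_{ij}$ grows by a factor of at least $K$ when $i$ or $j$ grows by one. If $u$ has height $i$ and its target $v$ has height $j$, put
\[
r_u=r_v+\frac{\mathrm{id}(u)}{2m}\rho_{ij},\qquad s_u=r_u+d_i .
\]
Let $W_u$ consist of $u$ and all links from which $u$ is reached by following targets. By induction on the height, all endpoints in $W_u$ lie within $d_i$ of $r_u$. Hence they lie within $\rho_{ij}/2+d_i<\rho_{ij}\le d_j/K$ of $r_v$, which continues the induction and shows that $u$ jams $v$.

Now let $u\ne v$ have heights $i$ and $j$, where $v$ is not the target of $u$. We show that $|s_u-r_v|\ge K\rho_{ij}/(4m)$. There are three cases.
\begin{itemize}
\item We have $v\in W_u$. Then $i>j$, and the distance is at least $d_i/2\ge K\rho_{ij}/2$.
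\item We have $u\in W_x\setminus\{x\}$ for a link $x$ with target $v$. Let $l>i$ be the height of $x$. The distance is at least $\rho_{lj}/(2m)-d_l\ge\rho_{lj}/(4m)\ge K\rho_{ij}/(4m)$.
\item We have $u\in W_x$ and $v\in W_y$ for links $x\ne y$ with a common target, of height $h$. Let $l<h$ be the larger of their heights. Then $|r_x-r_y|\ge\rho_{lh}(\frac1{2m}-\frac1{2K})$. Subtracting $2d_l\le2\rho_{lh}/K$ leaves at least $\rho_{lh}/(4m)\ge K\rho_{ij}/(4m)$.
\end{itemize}
So $\iota(u,v)\le(4m/K)^\alpha$, which is negligible for large $K$.
\end{proof}

Every link receives packets at rate $\eta=1/(2\gamma)$. The jamming relation is a forest, so $E$ splits into two feasible sets. Hence the load per slot is at most $1/\gamma$, and the protocol is stable on all $2^k$ networks.

We run it on all of them with the same injections and the same random bits. The subtree $Z_v$ of a link of height $j$ is closed, and the jamming relation on it depends only on $\sigma_1,\dots,\sigma_j$. By Observation~\ref{obs:closed}, so does the behavior of its links.

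Fix a slot. Call a link of $Z_v$ \emph{exposed in $Z_v$} if its target lies outside $Z_v$. Let $X_v\in\{0,1\}$ indicate that a link exposed in $Z_v$ transmits. Let $x$ and $y$ be the left and the right child of $v$, with $X_x=X_y=0$ if $v$ is a leaf. Fix $\sigma_1,\dots,\sigma_{j-1}$. This determines $X_x$ and $X_y$. Write $X_v^0$ and $X_v^1$ for the values of $X_v$ when $\sigma_j=0$ and $\sigma_j=1$. Let $S_v$ indicate that $v$ succeeds when $\sigma_j=1$.

If $\sigma_j=0$, all links exposed in $Z_x$ or $Z_y$ are exposed in $Z_v$. If $\sigma_j=1$, then $v$ and the links exposed in $Z_y$ are exposed in $Z_v$. In that case the links exposed in $Z_x$ jam $v$, so $S_v+X_x\le1$. Checking the two values of $X_y$, we get
\begin{equation}
\label{eq:key}
X_v^0+X_v^1\ \ge\ \max\{X_x,X_y\}+\max\{S_v,X_y\}\ \ge\ X_x+X_y+S_v .
\end{equation}

Sum over the first $T$ slots, take expectations, and average over $\sigma$ and over the links $v$ of height $j$. Let $\bar X_j$ and $\bar S_j$ be the resulting values for $X_v$ and $S_v$. Then \eqref{eq:key} reads $2\bar X_j\ge2\bar X_{j-1}+\bar S_j$, with $\bar X_0=0$. As $\bar X_k\le T$, we obtain
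\begin{equation}
\label{eq:total}
\sum_{j=1}^k\bar S_j\le2T .
\end{equation}
Stability implies $\bar S_j\ge\eta T-o(T)$. So $k\eta\le2$, which means $\gamma\ge k/4$.
\end{proof}

Inequality \eqref{eq:total} also applies to static instances. It shows that the logarithmic loss of distributed scheduling is multiplicative for these powers.

\begin{corollary}
\label{cor:static}
Let $0<\tau<1$ and $\varepsilon\in(0,1)$. Consider an acknowledgement-based algorithm whose links have the information of Theorem~\ref{thm:lbtau}, with packet numbers in place of rates. For infinitely many $n$ there is a static instance with $n$ packets and optimal schedule length $\mathrm{OPT}\ge n^{1-\varepsilon}$ on which the algorithm needs $\Omega(\varepsilon\cdot\mathrm{OPT}\cdot\log n)$ slots to finish with probability $1/2$.
\end{corollary}

\begin{proof}
In the networks above, give each link $q=m^{\lceil1/\varepsilon\rceil}$ packets. Then $n=qm$ and $q\le\mathrm{OPT}\le2q$. If the algorithm finishes within $T$ slots with probability $1/2$ on every network, then $\bar S_j\ge q/2$ for all $j$. By \eqref{eq:total}, $T\ge kq/4$.
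\end{proof}

\subsection{Known Positions}
Finally, we let the links know the whole network. The uncertainty then lies only in which other links carry traffic.

\begin{theorem}
\label{thm:lbknown}
Let $0<\tau<1$, $k\ge2$, and $m=k^{k+1}$. There is a network of $m$ links on the line with the following property. Consider an acknowledgement-based protocol with a global clock in which every link is given the network, $\lambda$, and its own injection rate. If it is $\gamma$-competitive for stochastic injection, then $\gamma\ge k/4=\Omega(\log m/\log\log m)$.
\end{theorem}

\begin{proof}
There is a link $(j,y)$ for each $j\in\{1,\dots,k\}$ and each string $y\in\{0,\dots,k-1\}^k$. Let $d_k=\delta<1$ and $d_j=d_{j+1}^{1/\tau}$. Link $(j,y)$ has its receiver at $K\sum_ly_ld_l$ and its sender $d_j$ further to the right. We first choose $K$ large and then $\delta$ small. As $\delta\to0$, all ratios $d_{j+1}/d_j$ tend to infinity.

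Consider distinct links $u=(i,x)$ and $v=(j,y)$. Let $l$ be the highest position at which $x$ and $y$ differ, with $l=0$ if $x=y$. If $l<i$, then $|s_u-r_v|=(1+o(1))d_i$. Otherwise this distance lies between $Kd_l/2$ and $2kKd_l$. It follows that $u$ jams $v$ if
\[
(i<j\text{ and }l\le i)\qquad\text{or}\qquad(i=j\text{ and }l<i).
\]
In the first case the reason is $\rho_{ij}/d_i\to\infty$, and in the second it is $\beta>1$. All other pairs have $\iota(u,v)\le(2/K)^\alpha$ and are negligible. Indeed, for $i>j$ we have $\rho_{ij}=o(d_i)$. For $i=j$ and $l\ge i$ we have $\rho_{ij}=d_i\le d_l$. For $i<j$ and $l>i$ we have $\rho_{ij}\le d_i^\tau=d_{i+1}\le d_l$.

Every string $z$ defines an injection. Link $(j,y)$ is \emph{active} if $j$ is the lowest position at which $y$ differs from $z$. Active links receive packets at rate $\eta=1/(2\gamma)$, and the other links receive none. If an active link $(i,x)$ jams an active link $(j,y)$, then $i<j$, and $y$ is obtained from $x$ by replacing $x_i$ with $z_i$. So each active link jams at most one other, and the active links form a forest. Hence the load per slot is at most $1/\gamma$.

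We couple all these injections by fixing the random bits of the protocol and the arrival coins of every link. The links $(i,x)$ with $i\le j$ for which $x$ agrees with $y$ at all positions $\ge j$ form a closed set containing $(j,y)$. The active links in this set are the same for all $z$ that make $(j,y)$ active. By Observation~\ref{obs:closed}, link $(j,y)$ behaves in the same way for all such $z$. Fix a slot, and call a link \emph{successful} if it succeeds in this slot when it is active.

Let $i<j$, and let $x$ differ from $y$ exactly at position $i$. Then $(i,x)$ is active whenever $(j,y)$ is, and it jams $(j,y)$. So the two links are not both successful.

Call a successful link $(i,y)$ \emph{isolated} if no link $(i,x)$ is successful for which $x$ differs from $y$ exactly at position $i$. For each $i$ there are at most $k^{k-1}$ isolated links. By the previous paragraph, among the successful links with a given string $y$, all except the longest are isolated. So at most $k\cdot k^{k-1}+k^k=2m/k$ links are successful in any slot.

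Every link is active for some $z$. By stability, it is successful in at least $\eta T-o(T)$ of the first $T$ slots in expectation. Therefore $\eta\le2/k$, which means $\gamma\ge k/4$.
\end{proof}

\section{Discussion and Open Problems}
Under one-way interference, the window size plays a role similar to that of the global clock. The clock allows links that cannot hear each other to use the same slots. The window size tells them over how much time to spread their traffic. For uniform powers with unknown window size, we have determined the best competitive ratio both with and without the other two parameters. For powers strictly between uniform and linear, we have shown that all three parameters together do not avoid a logarithmic loss.

The lower bounds have limits. Those of Section~\ref{sec:window} rely on stability meaning boundedness, and the window sizes they use depend on the protocol and may be very large. They do not apply to stochastic injection. All our constructions use a superpolynomial range of lengths or powers. None of them covers protocols that choose their powers or overhear other links.

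Three questions remain. First, can the ratio $O(\log m)$ be achieved without $w$ for $0<\tau<1$? By Theorem~\ref{thm:protocol}, it would suffice to let the links find a partition into $O(\log m)$ classes of constant degree. Second, does knowing the network really save the factor $\log\log m$ that separates Theorems~\ref{thm:lbtau} and~\ref{thm:lbknown}? Third, our latency bound is a polynomial of high degree, which we have not tried to optimize. It would be interesting to know whether the ratios of Theorem~\ref{thm:uniform} are compatible with a latency that is polynomial in $D$, $w$, and $\log m$.

\end{document}
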